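# Loss Consistency and Data Irrecoverability by Pointwise Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Honorio showed that regularized loss minimizers remain loss-consistent when trained on perturbed data. We give a direct proof of their theorem from one observation: the objective minimized by the learner lies everywhere above the expected loss of the original data. The proof gives the same bound under a weaker condition on the penalty, and this condition is sharp. We also derive their theorem that privacy implies data irrecoverability from a counting inequality, without mutual information or Fano's inequality. That second theorem needs two hypotheses which are implicit in its original proof, and we show that neither can be dropped.

## 1 Introduction

A learner that receives only noisy records should still find a good hypothesis, while an adversary that sees the same records should be unable to reconstruct the originals. *Differential privacy* [2] and *local privacy* [3] formalize protection by comparing the outputs produced by different inputs. Li and Honorio [1] instead study the probability that reconstruction fails, and call a lower bound on it *data irrecoverability*.

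Their main learning guarantee is *perturbed loss consistency* [1, Theorem 3], which extends the framework of Honorio and Jaakkola [4]. Its proof has three stages. It first asserts an excess-loss bound for the perturbed problem, with a remainder that depends on the estimator. It then splits the excess loss of the original problem into four differences. Finally, it collects the terms that depend on the estimator and shows that their sum is nonpositive. We know of no other proof of this theorem.

Their other general result is that privacy implies irrecoverability [1, Theorems 1 and 2]. Its proof builds an auxiliary distribution, bounds a mutual information by Kullback–Leibler divergences, and applies Fano's inequality or its distance-based version [5]. Even the short derivation of Fano's inequality in [6] rests on data processing and on joint convexity of the divergence.

In this paper, we replace each argument by a pointwise upper bound. Both devices are known:

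- A penalty that turns the empirical loss into an upper bound on the risk is standard in model selection; see Bartlett, Boucheron and Lugosi [7].
- Bounding a guessing probability by the total mass of an envelope of the output densities is the basis of min-entropy leakage and maximal leakage [8, 9]. Alvim et al. [10] applied it to differential privacy, and Esposito [11, Corollary 3.12] gives a general form for approximate recovery. For pure privacy, a reconstruction bound of the same form appears in Balle, Cherubin and Hayes [12].

**Contributions.** We show that these two devices suffice for the general theorems of [1].

- First, we prove perturbed loss consistency at full strength (Theorem 3). The original proof is already short. Ours draws on the same assumptions, but ***needs no intermediate excess-loss bound, no decomposition and no cancellation of remainders***. It also identifies the smallest penalty for which the bound holds in general.
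- Second, we prove the exact and approximate irrecoverability theorems together, with a better constant (Theorem 1). Like the proof in [1], ours uses uniformly distributed data and a pointwise form of privacy. Without either hypothesis, the printed statement is false (Appendix B). Theorem 2 gives a valid form for arbitrary distributions.
- Third, we illustrate both arguments on binary data (Theorems 4 and 5).

The proofs of Theorems 1 to 3 use none of the cited results.

## 2 Preliminaries

We recall the setting of [1] and state the general theorems. Logarithms are natural, and all proofs are in Appendix A.

### 2.1 Perturbed Data and Irrecoverability

Let $X$ be a random dataset in a finite set $\mathcal X$, and let $\mathcal M:\mathcal X\to\mathcal Z$ be a randomized algorithm. Write $p_x$ for the density of $\mathcal M(x)$ with respect to a measure $\mu$ on $\mathcal Z$.

**Definition 1 (Privacy).** Let $\epsilon\ge0$ and $\delta\in[0,1)$. We call $\mathcal M$ *$(\epsilon,\delta)$-private* when all $x,x'\in\mathcal X$ and all measurable $\mathcal S\subseteq\mathcal Z$ obey
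$$\mathbb P[\mathcal M(x)\in\mathcal S]\le e^\epsilon\,\mathbb P[\mathcal M(x')\in\mathcal S]+\delta .$$

The bounds of [1] involve the quantity
$$b=\log\int_{\mathcal Z}(e^\epsilon p_{x'}+\delta)\,d\mu\ \ge\ 0 .$$
It does not depend on $x'$, so the infimum over $x'$ taken there can be omitted. The proof in [1] uses privacy in the pointwise form
$$p_x\le e^\epsilon p_{x'}+\delta\quad\mu\text{-almost everywhere, for all }x,x'. \tag{1}$$

For discrete outputs with the counting measure, (1) is Definition 1 applied to singletons. For $\delta=0$ and any output space, it follows by taking $\mathcal S=\{p_x>e^\epsilon p_{x'}\}$. If $\delta>0$ and $\mu(\mathcal Z)=\infty$, then $b=\infty$ and the bounds below are vacuous. In the remaining case, (1) has to be assumed (Appendix B.3).

**Definition 2 (Data irrecoverability).** Fix $d:\mathcal X\times\mathcal X\to\mathbb R$ and a radius $t$. The data are *irrecoverable at level* $\gamma>0$ when
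$$P_{\rm err}:=\inf_{\mathcal A}\ \mathbb P\big[d(\mathcal A(\mathcal M(X)),X)>t\big]\ \ge\ \gamma,$$
where the infimum runs over measurable adversaries $\mathcal A:\mathcal Z\to\mathcal X$.

Put
$$N=\max_{y\in\mathcal X}\big|\{x\in\mathcal X: d(y,x)\le t\}\big|,\qquad K=|\mathcal X|/N .$$
We exclude degenerate radii by assuming $1\le N<|\mathcal X|$. *Exact recovery* is the case $d(y,x)=\mathbf 1[y\ne x]$ and $t=0$, for which $N=1$.

**Theorem 1 (Privacy implies data irrecoverability).** *If (1) holds and $X$ is uniform, then*
$$P_{\rm err}\ge1-\frac{e^b}{K}\qquad\text{and}\qquad P_{\rm err}\ge1-\frac{b+1/e}{\log K}.$$

Since $1/e<\log2$, the second inequality gives the bound of [1, Theorem 2]. For exact recovery, $\log K$ equals the entropy $H(X)$, and we obtain [1, Theorem 1]. Setting $\delta=0$, so that $b=\epsilon$, gives [1, Corollary 1].

For other distributions, the same counting inequality yields a bound of the usual Fano type (compare [5, inequality (5)]).

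**Theorem 2 (Arbitrary data distributions).** *If (1) holds, then for every distribution of $X$,*
$$P_{\rm err}\ge\frac{H(X)-\log N-b-\log2}{\log K}.$$

For exact recovery, the condition $H(X)>b+\log 2$ of [1] therefore implies irrecoverability under every distribution. Only the level $\gamma$ needs correcting.

### 2.2 (Perturbed) Empirical Loss Minimization Problems

Let $\mathcal H$ be a hypothesis class. We work with three real-valued functions on $\mathcal H$:

- $\mathcal L$, the expected loss for the original data;
- $\widehat{\mathcal L}_\eta$, the empirical loss of $n$ perturbed samples;
- $\mathcal L_\eta$, the expectation of $\widehat{\mathcal L}_\eta$ over the data and the noise.

Let $\theta^*$ minimize $\mathcal L$, and let $\theta^*_\eta$ minimize $\mathcal L_\eta$. Given a regularizer $\mathcal R$ and a penalty $\lambda_n>0$, the learner's objective is
$$F=\widehat{\mathcal L}_\eta+\lambda_n\mathcal R .$$
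For $\xi\ge0$, a *$\xi$-approximate minimizer* is any $\widehat\theta_\eta$ with $F(\widehat\theta_\eta)\le F(\theta)+\xi$ for all $\theta\in\mathcal H$.

### 2.3 Assumptions

Fix a scale function $c:\mathcal H\to[0,\infty)$ and rates $\varepsilon_{n,\delta},\varepsilon'_n\ge0$. In statements about losses, $\delta$ is a confidence parameter, unrelated to the one in Definition 1.

**Assumption 1 (Scaled uniform convergence).** On an event of probability at least $1-\delta$, we have $|\widehat{\mathcal L}_\eta-\mathcal L_\eta|\le\varepsilon_{n,\delta}\,c$ throughout $\mathcal H$.

**Assumption 2 (Super-scale regularization).** We have $c\le\mathcal R<\infty$ throughout $\mathcal H$.

**Assumption 3 (Bounded perturbed loss).** We have $|\mathcal L_\eta-\mathcal L|\le\varepsilon'_n\,c$ throughout $\mathcal H$.

Each follows from its namesake in [1]. In particular, Assumption 2 is stated there as $r(c(\theta))\le\mathcal R(\theta)<\infty$ for a function with $r(z)\ge z$.

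### 2.4 Perturbed Loss Consistency

We now state the main theorem.

**Theorem 3 (Perturbed loss consistency).** *Suppose that Assumptions 1 to 3 hold and that $\lambda_n\ge\varepsilon_{n,\delta}+\varepsilon'_n$. With probability at least $1-\delta$, every $\xi$-approximate minimizer satisfies*
$$\mathcal L(\widehat\theta_\eta)-\mathcal L(\theta^*)\le\lambda_n\mathcal R(\theta^*_\eta)+\varepsilon_{n,\delta}\,c(\theta^*_\eta)+\varepsilon'_n\,c(\theta^*)+\xi. \tag{2}$$

In [1, Theorem 3], the hypotheses are $\lambda_n=\alpha\varepsilon_{n,\delta}$, $\alpha\ge2$ and $\varepsilon'_n\le\varepsilon_{n,\delta}$. They imply our condition on $\lambda_n$, and (2) becomes exactly the conclusion of that theorem:
$$\mathcal L(\widehat\theta_\eta)-\mathcal L(\theta^*)\le\varepsilon_{n,\delta}\big(\alpha\mathcal R(\theta^*_\eta)+c(\theta^*_\eta)\big)+\varepsilon'_n\,c(\theta^*)+\xi .$$

Theorem 3 also allows $\varepsilon'_n>\varepsilon_{n,\delta}$, and it allows every $\alpha\ge1$ when $\varepsilon'_n=0$. Appendix B.1 shows that its condition on $\lambda_n$ cannot be weakened.

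## 3 Examples

We illustrate the two arguments on models from [1]. We do not revisit the other examples treated there.

### 3.1 Generalized Linear Models with Fixed Design

Let $y_1,\dots,y_n\in\{-1,+1\}$ be independent labels, with fixed covariates $\mathbf x_i\in\mathbb R^p$ such that $\|\mathbf x_i\|_\infty\le B$. The learner sees $z_i=y_i+\eta_i$, where the $\eta_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the labels. Take $c=\mathcal R=\|\cdot\|_1$ and
$$\widehat{\mathcal L}_\eta(\theta)=\frac1n\sum_{i=1}^n\Big(-z_i\langle\mathbf x_i,\theta\rangle+\log\big(2\cosh\langle\mathbf x_i,\theta\rangle\big)\Big).$$
The loss $\mathcal L$ is the expectation of the same expression with $y_i$ in place of $z_i$.

**Theorem 4.** *Let $\lambda_n=B\sqrt{2(1+\sigma^2)\log(2p/\delta)/n}$. With probability at least $1-\delta$,*
$$\mathcal L(\widehat\theta_\eta)-\mathcal L(\theta^*)\le2\lambda_n\|\theta^*\|_1+\xi .$$

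The concentration step is the standard one used in [1, 4]. The penalty is half of the smallest one allowed in [1].

### 3.2 Data Irrecoverability for Binary Data

We consider two ways of perturbing each entry of a sign vector independently. The first adds Gaussian noise as above, and we then put $\rho=\Phi(1/\sigma)$, where $\Phi$ is the standard normal distribution function. The second keeps the sign with probability $q\ge1/2$ and flips it otherwise, and we then put $\rho=q$.

**Theorem 5.** *For exact recovery of a uniform $X\in\{-1,+1\}^n$, we have $P_{\rm err}=1-\rho^n$. If $\sigma^2\ge8/\pi$, or respectively $q\le3/4$, then*
$$P_{\rm err}\ge1-(3/4)^n\ge1-2/n .$$

For uniform data, this contains [1, Theorems 10, 13 and 17], which concern generalized linear models, exponential-family PCA and max-margin matrix factorization. Those theorems assume $\gamma\le1-2/n$, and their noise conditions imply $\sigma^2\ge2/\log2>8/\pi$ or $q<3/4$.

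It also confirms the observation of [1] that privacy is not necessary for irrecoverability. Take $q=3/4$. By the law of large numbers, the probability of $\sum_i z_i>0$ tends to $1$ for the all-plus input and to $0$ for the all-minus input. For any fixed $(\epsilon,\delta)$, Definition 1 therefore fails once $n$ is large.

## 4 Concluding Remarks

Loss consistency holds because the learner's objective dominates the true loss. Irrecoverability holds because a single function of mass $e^b$ dominates every output density. The first argument uses uniform convergence in one direction only, and needs the other direction just at $\theta^*_\eta$. It may therefore be useful for heavy-tailed losses, where two-sided uniform bounds can fail.

## Appendix A. Detailed Proofs

### A.1 Proof of Theorem 1

Fix an adversary $\mathcal A$ and any $x'\in\mathcal X$. Let $s_x=\mathbb P[d(\mathcal A(\mathcal M(x)),x)\le t]$. Each guess $\mathcal A(z)$ succeeds for at most $N$ inputs, so (1) gives
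$$\sum_xs_x=\int\sum_{x:\,d(\mathcal A(z),x)\le t}p_x(z)\,d\mu(z)\le N\int(e^\epsilon p_{x'}+\delta)\,d\mu=Ne^b. \tag{3}$$
Dividing by $|\mathcal X|$ shows that the success probability $s$ is at most $e^b/K$, which is the first claim.

The second claim is trivial if $s=0$. Otherwise $\log K\le b+\log(1/s)$, and since $s\le1$ and $b\ge0$,
$$s\log K\le sb+s\log(1/s)\le b+1/e.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Keep $s_x$ as above. Let $\pi_x=\mathbb P[X=x]$, so that the success probability is $s=\sum_x\pi_xs_x$. Convexity of $u\mapsto K^{u-1}$ on $[0,1]$ gives $K^{s_x-1}\le s_x+1/K$. By concavity of the logarithm and (3),
$$H(X)-(1-s)\log K=\sum_{x:\,\pi_x>0}\pi_x\log\frac{K^{s_x-1}}{\pi_x}\le\log\sum_xK^{s_x-1}\le\log(Ne^b+N).$$
Since $b\ge0$, the last expression is at most $\log N+b+\log2$. Rearranging proves the claim. $\blacksquare$

### A.3 Proof of Theorem 3

Work on the event of Assumption 1. By Assumptions 3, 1 and 2, in that order, and the condition on $\lambda_n$,
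$$\mathcal L\ \le\ \mathcal L_\eta+\varepsilon'_nc\ \le\ \widehat{\mathcal L}_\eta+(\varepsilon_{n,\delta}+\varepsilon'_n)c\ \le\ F\qquad\text{throughout }\mathcal H.$$
Approximate minimality and Assumption 1 now give
$$\mathcal L(\widehat\theta_\eta)\ \le\ F(\widehat\theta_\eta)\ \le\ F(\theta^*_\eta)+\xi\ \le\ \mathcal L_\eta(\theta^*_\eta)+\varepsilon_{n,\delta}\,c(\theta^*_\eta)+\lambda_n\mathcal R(\theta^*_\eta)+\xi .$$
Finally, $\mathcal L_\eta(\theta^*_\eta)\le\mathcal L_\eta(\theta^*)\le\mathcal L(\theta^*)+\varepsilon'_nc(\theta^*)$, by the definition of $\theta^*_\eta$ and Assumption 3. $\blacksquare$

### A.4 Proof of Theorem 4

The noise has mean zero, so $\mathcal L_\eta=\mathcal L$. We may thus take $\varepsilon'_n=0$ and $\theta^*_\eta=\theta^*$. With $v=\frac1n\sum_i(z_i-\mathbb Ez_i)\mathbf x_i$,
$$|\widehat{\mathcal L}_\eta(\theta)-\mathcal L_\eta(\theta)|=|\langle v,\theta\rangle|\le\|v\|_\infty\|\theta\|_1 .$$

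Hoeffding's lemma states that $\mathbb Ee^{u(y-\mathbb Ey)}\le e^{u^2/2}$ for every random variable $y\in[-1,1]$ and every real $u$. Hence $\mathbb Ee^{u(z_i-\mathbb Ez_i)}\le e^{u^2(1+\sigma^2)/2}$. The Chernoff bound and a union bound over coordinates and signs give
$$\mathbb P[\|v\|_\infty>\lambda_n]\le2p\exp\Big(-\frac{n\lambda_n^2}{2B^2(1+\sigma^2)}\Big)=\delta .$$
So Assumption 1 holds with $\varepsilon_{n,\delta}=\lambda_n$, and Theorem 3 applies. $\blacksquare$

### A.5 Proof of Theorem 5

Let $f_+$ and $f_-$ be the output densities of one entry for inputs $+1$ and $-1$. In both models, $f_+$ is the larger on positive outputs and $f_-$ on negative outputs, so $\int\max(f_+,f_-)=2\rho$. An adversary succeeds with probability
$$2^{-n}\int p_{\mathcal A(z)}(z)\,d\mu(z)\le2^{-n}\int\prod_{i=1}^n\max\big(f_+(z_i),f_-(z_i)\big)\,d\mu(z)=\rho^n .$$
Guessing the sign of each $z_i$ attains equality.

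If $\sigma^2\ge8/\pi$, then $\Phi(1/\sigma)\le\frac12+\frac1{\sigma\sqrt{2\pi}}\le\frac34$. Lastly, $(4/3)^n\ge e^{n/4}\ge en/4\ge n/2$. $\blacksquare$

## Appendix B. Necessity of the Hypotheses

### B.1 The Penalty in Theorem 3

Let $\mathcal H=\mathbb R$, $c=\mathcal R\equiv1$ and $\delta<1/2$. Let $S$ be a uniform random sign supplied by the noise. Put $u(0)=1$ and $u(\theta)=-1$ for $\theta\ne0$, and define
$$\mathcal L(\theta)=(2\varepsilon_{n,\delta}+2\varepsilon'_n+\xi)\,\mathbf 1[\theta\ne0],\qquad\widehat{\mathcal L}_\eta=\mathcal L+(\varepsilon'_n+S\varepsilon_{n,\delta})\,u .$$
Then $\mathcal L_\eta=\mathcal L+\varepsilon'_nu$, the three assumptions hold, and we may take $\theta^*=\theta^*_\eta=0$.

When $S=1$, we have $F(\theta)=F(0)+\xi$ for all $\theta\ne0$. Hence $\widehat\theta_\eta=1$ is a $\xi$-approximate minimizer, whatever the penalty. The left side of (2) is then $2\varepsilon_{n,\delta}+2\varepsilon'_n+\xi$, and the right side is $\lambda_n+\varepsilon_{n,\delta}+\varepsilon'_n+\xi$. So on an event of probability $1/2$, (2) is an equality for $\lambda_n=\varepsilon_{n,\delta}+\varepsilon'_n$ and fails for every smaller penalty.

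### B.2 Uniformity in Theorem 1

The statement of [1, Theorem 1] does not restrict the distribution of $X$, although its proof averages with weights $1/|\mathcal X|$. Let $X=0$ with probability $1/2$, and otherwise let $X$ be uniform on $\{1,\dots,m\}$. Let $\mathcal Z$ be a single point. Then (1) holds, $b=\log(e^\epsilon+\delta)$, and $H(X)=\log2+\frac12\log m$.

As $m\to\infty$, the printed lower bound $1-(b+\log2)/H(X)$ tends to $1$. Yet the constant guess $0$ fails with probability only $1/2$. The bound of our Theorem 2 tends to the correct value $1/2$.

### B.3 Pointwise Privacy in Theorem 1

Let $X$ be uniform on $\{1,\dots,m\}$, let $\mathcal Z=[0,1)$ with Lebesgue measure, and fix $\delta\in(0,1)$. With probability $\delta$, let $\mathcal M(x)$ be uniform on $[(x-1)/m,x/m)$. Otherwise, let it be uniform on $[0,1)$. For all $x,x'$ and measurable $\mathcal S$,
$$\mathbb P[\mathcal M(x)\in\mathcal S]\le(1-\delta)\mu(\mathcal S)+\delta\le\mathbb P[\mathcal M(x')\in\mathcal S]+\delta .$$
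Thus Definition 1 holds for every $\epsilon\ge0$, and $b=\log(e^\epsilon+\delta)$.

The adversary that reports the interval containing the output fails with probability at most $1-\delta$, whereas $1-(b+\log2)/\log m$ tends to $1$. For continuous outputs with $\delta>0$, Definition 1 therefore cannot replace (1).
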